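\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\order}{\mathcal{O}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vmin}{v_{\min}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}

\title{Gap-free convergence of randomized LOBPCG\\ for nullspace computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RLOBPCG method of Epperly, Park, and Nakatsukasa finds the minimum singular vector of a tall matrix by running LOBPCG with a sketched preconditioner. Their convergence theorem needs the distortion of the sketch to be smaller than the singular value gap. We replace this hypothesis by one that involves no gap: the distortion need only be small relative to a power of the overlap between the initial vector and the solution. The initial Rayleigh quotient may lie above any number of unwanted eigenvalues. We prove that the unrestarted method then has error $\order(1/k^2)$ after $k$ steps, and that it converges geometrically at a rate governed by the square root of the gap. For an $m\times n$ matrix whose smallest singular values form an isolated cluster of bounded size, a Gaussian sketch with $\order(n)$ rows suffices, compared with $\order(n/\gap^2)$ previously. A Gaussian sketch with $\order(n^6)$ rows suffices for every full-rank matrix.
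\end{abstract}

\section{Introduction}

Total least squares and rational approximation both require the \emph{minimum singular vector} $\vmin$ of a tall matrix $A\in\mathbb F^{m\times n}$, where $\mathbb F=\mathbb R$ or $\mathbb C$. This is a unit vector minimizing $\norm{Av}$. Throughout, $n\ge2$ and $A$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$.

Epperly, Park, \& Nakatsukasa \cite{EPN26} compute $\vmin$ by pairing the randomized preconditioner of Rokhlin \& Tygert \cite{RT08} with Knyazev's LOBPCG eigensolver \cite{Kny01}. Their method, RLOBPCG, has three stages.
\begin{enumerate}
\item \textbf{Sketch.} For a random matrix $S\in\mathbb F^{d\times m}$, compute an economy-size SVD $SA=\widetilde U\widetilde\Sigma\widetilde V^*$, and put $P\coloneqq\widetilde V\widetilde\Sigma^{-1}$.
\item \textbf{Initialize.} Let $v_0=v_{-1}$ be the last column of $\widetilde V$, the \emph{sketch-and-solve} vector \cite{PN23}.
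\item \textbf{Iterate.} For $k\ge0$, let $v_{k+1}$ minimize $\norm{Av}$ over the unit vectors in
\[
\spn\bigl\{v_{k-1},\ v_k,\ PP^*(A^*Av_k-\norm{Av_k}^2v_k)\bigr\}.
\]
\end{enumerate}
The analysis in \cite{EPN26} applies when the sketch is accurate enough to force $\norm{Av_0}<\sigma_{n-1}$. Its authors ask for a theory that works without this inequality and that weakens the link between the sketch and the gap. This paper supplies such a theory, in exact arithmetic. We use the notation
\[
\err_k\coloneqq\frac{\norm{Av_k}^2-\sigma_n^2}{\sigma_n^2},\qquad
\gap\coloneqq\frac{\sigma_{n-1}^2-\sigma_n^2}{\sigma_n^2},\qquad
\gamma_b\coloneqq1-\frac{\sigma_n^2}{\sigma_{n-b}^2}\quad(1\le b<n),
\]
together with $\gamma_n\coloneqq1$ and $\gamma\coloneqq\gamma_1=\gap/(1+\gap)$.

\begin{definition}[Subspace embedding]
The matrix $S$ is a \emph{subspace embedding} for $A$ with \emph{distortion} $\eta\in[0,1)$ if $\bigl|\norm{SAx}^2-\norm{Ax}^2\bigr|\le\eta\norm{Ax}^2$ for every $x\in\mathbb F^n$.
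\end{definition}

The main theorem of \cite{EPN26} assumes
\begin{equation}\label{eq:old}
\eta<\frac{\gap}{2+\gap}
\end{equation}
and bounds $\err_k$ by a multiple of $(1-(1-\eta)\gamma)^{2k}$.

\subsection{Illustrative example}\label{sec:example}

Let $\sigma_n^2=1$ and $\sigma_{n-1}^2=1+\gap$ with $\gap\ll1$, and let all other squared singular values be at least $2$. A Gaussian embedding needs on the order of $n/\gap^2$ rows to satisfy \eqref{eq:old}. The guarantee of \cite{EPN26} is then $\order(\gap^{-1}\log(1/\varepsilon))$ iterations to reach $\err_k\le\varepsilon$.

The threshold in \eqref{eq:old} cannot be raised if one knows only the distortion. Consider an embedding that multiplies $\sigma_n^2$ by $1+\eta$, multiplies $\sigma_{n-1}^2$ by $1-\eta$, and changes nothing else. When $\eta>\gap/(2+\gap)$, the vector $v_0$ is the singular vector for $\sigma_{n-1}$, and the iteration never moves.

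A Gaussian embedding may well mix these two singular vectors, but it is unlikely to exchange them exactly. We show that some overlap between $v_0$ and $\vmin$ is enough. For this example, our results require $\order(n)$ rows and $\order(\min\{\varepsilon^{-1/2},\gap^{-1/2}\log(1/\varepsilon)\})$ iterations.

\subsection{Summary of theoretical results}

Our main theorem is deterministic and allows an arbitrary initial vector.

\begin{theorem}[RLOBPCG: Gap-free convergence]\label{thm:main}
There is an absolute constant $c_\star>0$ with the following property. Let $S$ be a subspace embedding for $A$ with distortion $\eta$, and run the RLOBPCG iteration from any unit vector $v_0=v_{-1}$ with overlap
\[
\omega\coloneqq\frac{|(SA\vmin)^*(SAv_0)|}{\norm{SA\vmin}\,\norm{SAv_0}}>0.
\]
Suppose that
\begin{equation}\label{eq:new}
\eta\le c_\star\omega^5 .
\end{equation}
Then, for every $k\ge1$,
\begin{align}
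\err_k&\le\frac{200}{\omega^5k^2},\label{eq:sublinear}\\
\err_k&\le2\,\err_0\cdot\exp\bigl(-c_\star\omega^5\sqrt\gamma\,k\bigr).\label{eq:linear}
\end{align}
If $\gap>0$, then also $\sin^2\measuredangle(v_k,\vmin)\le\err_k/\gap$.
\end{theorem}

For a Gaussian embedding, we prove that the sketch-and-solve vector has the required overlap. This gives a guarantee for the three-stage method exactly as stated above. The integer $b$ below plays the role of a cluster size.

\begin{theorem}[RLOBPCG: Embedding dimension]\label{thm:gauss}
Fix $b\in\{1,\dots,n\}$ with $\gamma_b>0$. Let $S$ have independent centered Gaussian entries over $\mathbb F$ of variance $1/d$, where
\[
d\ge Cn\,(b^5+\gamma_b^{-2})
\]
for a sufficiently large absolute constant $C$. With probability at least $99\%$, for every $\varepsilon\in(0,1/2]$, RLOBPCG achieves $\err_k\le\varepsilon$ after
\begin{equation}\label{eq:count}
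k=\order\Bigl(\min\Bigl\{\frac{b^{5/4}}{\sqrt\varepsilon},\ \frac{b^{5/2}}{\sqrt\gamma}\log\frac b\varepsilon\Bigr\}\Bigr)
\end{equation}
iterations. In particular, $d\ge2Cn^6$ ensures convergence with this probability for every $A$.
\end{theorem}

For sparse embeddings, we obtain the overlap by randomizing the initial vector.

\begin{corollary}[RLOBPCG: Runtime]\label{cor:runtime}
Let $A$ be real, fix $b$ with $\gamma_b>0$, and put $\eta\coloneqq\min\{b^{-5/2},\gamma_b\}/C$ for a sufficiently large absolute constant $C$. Use the sparse embedding of Fact~\ref{fact:sparse}, and initialize with $v_0=Pg/\norm{Pg}$, where the last $b$ entries of $g$ are independent standard Gaussians and the others vanish. With probability at least $99\%$, the iteration count \eqref{eq:count} holds, and the total number of operations is
\[
\order\Bigl(\frac{\nnz(A)\log n}{\eta}+\frac{n^3\log n}{\eta^2}+k\,(\nnz(A)+n^2)\Bigr).
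\]
\end{corollary}

These results improve on \cite{EPN26} in three ways. The embedding dimension does not depend on the gaps inside the cluster. The dependence of the iteration count on the gap drops from $1/\gap$ to $1/\sqrt{\gap}$. And \eqref{eq:sublinear} holds even when $\gap=0$. To compare the hypotheses directly, note that \eqref{eq:mass} below gives $\omega^2\ge1-2\eta/((1+\eta)\gamma)$ for the sketch-and-solve vector. The right-hand side is positive precisely under \eqref{eq:old}. Thus, for small gaps, \eqref{eq:new} holds whenever \eqref{eq:old} holds with a fixed relative margin.

The results also have limitations. We do not claim that the exponent $5$ is optimal, and our constants do not reach practical choices such as $d=4n$. The bounds grow polynomially with the cluster size, so they do not show that a constant distortion suffices for every matrix. When the gap is large, \eqref{eq:old} admits larger distortions than \eqref{eq:new}, and the theorem of \cite{EPN26} remains the one to use.

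\paragraph{Earlier work.}
The proof in \cite{EPN26} compares one LOBPCG step with a preconditioned gradient step \cite{KN03,Ney12}. That comparison cannot exclude convergence to a larger singular value if $\norm{Av_0}\ge\sigma_{n-1}$. The closest result that permits such a start is due to Alimisis, Kressner, Shao, \& Vandereycken \cite{AKSV24}. We take from them the idea of measuring the initial vector by its angle to the solution in the inner product of the preconditioner. Their overlap condition is milder than \eqref{eq:new}, but they treat a variant of preconditioned inverse iteration with restricted step sizes, and their rate is not accelerated.

Square-root rates were proved for other preconditioned momentum methods, started below the second eigenvalue, by Shao \& Chen \cite{SC23} and Shao, Chen, \& Bai \cite{SCB25}. Local rates for LOBPCG itself appear in \cite{BL20,SL25}. Methods with inner linear solves, such as shift-and-invert \cite{GHJ16}, can be accelerated from a random start. Corollary~\ref{cor:runtime} is therefore a statement about RLOBPCG, and not a claim of the best possible runtime for the problem.

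\subsection{Roadmap}

Section~\ref{sec:theory} analyzes the iteration and proves Theorem~\ref{thm:main}. Section~\ref{sec:sketch} bounds the initial overlap and proves Theorem~\ref{thm:gauss} and Corollary~\ref{cor:runtime}.

\section{Theory}\label{sec:theory}

Section~\ref{sec:background} rewrites the iteration, and Section~\ref{sec:step} derives a recurrence for its search directions. Section~\ref{sec:overlap} shows that the squared overlap can fall only by $\order(\eta)$ times a certain sum $H_t$. Section~\ref{sec:induction} shows that $H_t$ stays bounded while the overlap persists. Section~\ref{sec:proof} converts this bound into convergence rates.

\subsection{Background: LOBPCG in preconditioned coordinates}\label{sec:background}

We change variables as in \cite{SC23,AKSV24}. Define
\[
N\coloneqq(1-\eta^2)P^*A^*AP,\qquad K\coloneqq N-(1-\eta^2)\sigma_n^2P^*P,\qquad E\coloneqq N-I.
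\]
Since $SAP=\widetilde U$ has orthonormal columns, the embedding property gives $\norm E\le\eta$. Let $y_k$ and $u$ be unit vectors proportional to $P^{-1}v_k$ and $P^{-1}\vmin$. Then $0\preceq K\preceq N$ and $Ku=0$. Put
\[
f_k\coloneqq\frac{y_k^*Ky_k}{y_k^*Ny_k},\qquad
\delta_k\coloneqq f_k-f_{k+1},\qquad
r_k\coloneqq(K-f_kN)y_k,\qquad
a_k\coloneqq u^*y_k .
\]
We have $|a_0|=\omega$, $\err_k=f_k/(1-f_k)$, and $r_k\perp y_k$. The vector $y_{k+1}$ minimizes $y^*Ky/y^*Ny$ on the trial space $\spn\{y_{k-1},y_k,r_k\}$. Hence $0\le\delta_k\le f_k$, and
\begin{equation}\label{eq:galerkin}
r_{k+1}\perp y_{k-1},\,y_k,\,r_k .
\end{equation}

We will need the descent estimate
\begin{equation}\label{eq:descent}
\norm{r_k}^2\le(1+\eta)^2\delta_k .
\end{equation}
To prove it, let $x=r_k-(y_k^*Nr_k/y_k^*Ny_k)y_k$ and $K'=K-f_{k+1}N$. Then $y_k^*K'x=\norm{r_k}^2$, while $y_k^*K'y_k\le(1+\eta)\delta_k$ and $x^*K'x\le x^*Nx\le(1+\eta)\norm{r_k}^2$. The form $K'$ is positive semidefinite on the trial space, so Cauchy--Schwarz gives \eqref{eq:descent}.

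\paragraph{Conventions.}
Once $f_k=0$, there is nothing left to prove, so we only consider steps $k$ with $f_k>0$. Set
\[
\Lambda\coloneqq100\,\omega^{-5},\qquad R\coloneqq\sqrt\Lambda\ge10/\omega,\qquad \epsilon\coloneqq\eta\Lambda\le100c_\star .
\]
The letter $C$ and the constants in $\order(\cdot)$ are absolute and do not depend on $c_\star$. We take $c_\star$, and hence $\epsilon$, small relative to them. Within a single step we often omit the index $k$ and abbreviate $k\pm1$ to $\pm$.

\subsection{A recurrence for the search directions}\label{sec:step}

Choose phases so that $c_k\coloneqq y_k^*y_{k+1}\ge0$. Call step $k$ \emph{regular} if $r_k\ne0$ and $c_k>0$. In this case $\delta_k>0$ by \eqref{eq:descent}, and we define $q_k\perp y_k$, $G_k$, and $p_{k+1}$ by
\begin{equation}\label{eq:rotation}
y_{k+1}=c_k(y_k+\delta_kq_k),\qquad G_k\coloneqq\norm{q_k}^2,\qquad p_{k+1}\coloneqq c_k(q_k-\delta_kG_ky_k).
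\end{equation}
Thus $p_{k+1}$ is $q_k$ transported along the great circle from $y_k$ to $y_{k+1}$, and
\[
c_k^{-2}=1+\delta_k^2G_k,\qquad p_{k+1}\perp y_{k+1},\qquad\norm{p_{k+1}}^2=G_k>0,\qquad y_k=c_k(y_{k+1}-\delta_kp_{k+1}).
\]
Set $p_0\coloneqq0$. Except for $y_{-1}=y_0$, quantities with index $-1$ are zero. Introduce
\[
\Gamma_k\coloneqq f_k^2G_k,\qquad s_k\coloneqq f_k\delta_kG_k,\qquad
\tau_k\coloneqq(\delta_{k-1}+\delta_k)\delta_{k-1}G_{k-1},\qquad\beta_k\coloneqq\frac1{1+\tau_k},
\]
and observe that $\tau_{k+1}\le s_k\le\Gamma_k$.

Call step $k$ \emph{good} if $|a_k|\ge\omega/2$ and, when $k\ge1$, step $k-1$ is regular with $\Gamma_{k-1}\le\Lambda$. We will eventually show that all steps are good. The next lemma is a counterpart, on the sphere, of the conjugate gradient recurrence \cite{HS52}.

\begin{lemma}[One step]\label{lem:step}
A good step $k$ is regular, and there is a scalar $\chi_k$ such that
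\[
q_k=\chi_kp_k+h_k,\qquad h_k=-\theta_k\mu_kr_k\perp p_k,
\]
where $\mu_k\coloneqq\norm{h_k}^2$ and $\theta_k\coloneqq1/((y_k+\delta_kq_k)^*Ny_k)=1+\order(\epsilon)$. The vector $e_k\coloneqq(\chi_k-\beta_k)p_k$ obeys
\begin{equation}\label{eq:e}
\norm{e_k}\le C\epsilon\norm{q_k},\qquad
\norm{e_k}\le C\eta\norm{q_k}\bigl(\delta_{k-1}\norm{q_{k-1}}+\delta_k\norm{q_k}\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:apriori}
f_k^2\mu_k\le9/\omega^2,\qquad G_k\le2(G_{k-1}+\mu_k),\qquad\Gamma_k\le4\Lambda,\qquad\mu_k\delta_k\ge1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $u^*r=-f(a+u^*Ey)$, we have $\norm r\ge0.4\,\omega f>0$. By \eqref{eq:galerkin} for the preceding step, $y,p,r$ are mutually orthogonal. They span the trial space, so we may write
\[
y_+=cy+\delta x,\qquad x=\tilde\chi p-\alpha r/\norm r^2 .
\]
The equation $0=y^*r_+=r^*y_++\delta y^*Ny_+$ gives $\alpha=y^*Ny_+$, so $|\alpha-c|\le\eta$.

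We claim that
\begin{equation}\label{eq:chi}
|\tilde\chi-c\beta|\le C\eta\norm x(\delta_-+\beta\delta).
\end{equation}
For $k=0$, take $\tilde\chi=c$. For $k\ge1$, put $\nu\coloneqq y_-^*Ny/c_-$. Then $|\nu-1|\le\eta/c_-\le2\eta R$. From $y_-^*r=0$ we get $r_-^*y=-\delta_-c_-\nu$. Since $\delta_-p=y-y_-/c_-$, it follows that $r_-^*p=-c_-\nu$. We also have $r_-^*r=0$ and $y_-^*x=-c_-\delta_-\tilde\chi G_-$. Substitute these relations into
\[
0=y_-^*r_+=r_-^*y_++(\delta_-+\delta)\,y_-^*Ny_+
\]
and divide by $c_-\delta$ to obtain
\[
\nu\bigl((1+\tau)\tilde\chi-c\bigr)=(\nu-1)\tau\tilde\chi+(\delta_-+\delta)\,y_-^*Ex/c_- .
\]
Because $|\tilde\chi|\norm p\le\norm x$ and $\delta_-\norm p\le1/c_-$, the right-hand side has modulus at most $2\eta\norm x(\delta_-+\delta)/c_-^2$. The identity $\beta(\delta_-+\delta)/c_-^2=\delta_-+\beta\delta$ now gives \eqref{eq:chi}.

Next, $(\delta_-+\delta)\norm p\le\sqrt{\Gamma_-}\le R$ and $\delta\norm x=\sqrt{1-c^2}\le1$. Therefore
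\[
1-c\le\delta|\tilde\chi|\norm p+|\alpha|\delta/\norm r\le CR(c+\eta).
\]
As $\eta R\le\epsilon$, we conclude that $c\ge1/(CR)$, so the step is regular. We have $q=x/c$ and $\alpha/c=y^*N(y+\delta q)=1+\order(\epsilon)$. This gives the stated decomposition with $\chi=\tilde\chi/c$.

By \eqref{eq:chi}, $\norm e\le C\eta\norm q(\delta_-+\beta\delta)\norm p\le C\epsilon\norm q$. Hence $\beta\norm p\le\norm{\chi p}+\norm e\le2\norm q$, and the second bound in \eqref{eq:e} follows. Finally, \eqref{eq:apriori} follows from $q-e=\beta p+h$, from $\mu=(1+\order(\epsilon))/\norm r^2$, and from our lower and upper bounds on $\norm r$.
\end{proof}

Errors must be summed over arbitrarily many steps with no dependence on the gap. We will bound all of them in terms of
\[
H_t\coloneqq\sum_{k\le t}f_k^2\mu_k .
\]
Define also
\[
\rho_k\coloneqq|\chi_k|\rho_{k-1}+f_k\mu_k,\qquad\phi_k\coloneqq\rho_k^2/G_k,\qquad\lambda_k\coloneqq\mu_k/G_k .
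\]

\begin{lemma}[Summing the errors]\label{lem:sums}
If steps $0,\dots,t$ are good and $H_t\le\Lambda$, then
\begin{gather}
\Gamma_t+\sum_{k<t}s_k\le(1+\order(\epsilon))H_t,\qquad\sum_{k\le t}f_k\norm{e_k}\le C\eta H_t,\label{eq:sum1}\\
\phi_t+\frac12\sum_{k\le t}\lambda_k\phi_{k-1}\le3H_t,\qquad\sum_{k<t}\delta_k\rho_k\le2H_t .\label{eq:sum2}
\end{gather}
\end{lemma}

\begin{proof}
Since $\norm q\le2(\norm p+\norm h)$, we have $f\delta_-\norm p\norm q\le3s_-+f^2\mu$. Thus \eqref{eq:e} gives $f\norm e\le C\eta(s_-+s+f^2\mu)$. Also, $G\le G_-+\mu+2\norm q\norm e$ and $f^2G_-\le\Gamma_--s_-$, so
\[
\Gamma\le\Gamma_--s_-+f^2\mu+4Rf\norm e .
\]
Sum over $k\le t$ and use $s_t\le\Gamma_t$ to absorb the error terms. This proves \eqref{eq:sum1}.

The first bound in \eqref{eq:sum2} is an inequality of Hardy type. From $|\chi|^2G_-=(1-\lambda)G$ we get
\begin{equation}\label{eq:phi}
\sqrt\phi=\sqrt{(1-\lambda)\phi_-}+\sqrt{\lambda f^2\mu}.
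\end{equation}
Squaring gives $\phi\le(1-\lambda/2)\phi_-+3f^2\mu$, which we sum. For the second bound, use $|\chi|\norm p\le\norm p+\norm e$ to get
\[
f\rho\le f_-\rho_--\delta_-\rho_-+f\norm e\sqrt{\phi_-}+f^2\mu .
\]
Sum this inequality, using $\phi_-\le3\Lambda$ and \eqref{eq:sum1}.
\end{proof}

\subsection{Persistence of the overlap}\label{sec:overlap}

The main difficulty is that momentum can point away from $u$. We therefore follow a quantity attached to the plane spanned by two consecutive iterates. This plane contains the following vector orthogonal to $u$, whose two expressions agree by \eqref{eq:rotation}:
\begin{equation}\label{eq:w}
w_k\coloneqq a_kq_k-(u^*q_k)y_k=a_{k+1}p_{k+1}-(u^*p_{k+1})y_{k+1}.
\end{equation}
When $\eta=0$, the proof below shows that $w_k^*(I-f_kK^\dagger)w_k/G_k$ is a nondecreasing lower bound for $|a_k|^2$. For $\eta>0$, the pseudoinverse would amplify errors by $1/\gamma$. We avoid it by building an approximate solution of $Kz=-w_k$ from the iterates:
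\[
z_k\coloneqq\chi_kz_{k-1}+\theta_k\mu_ka_ky_k,\qquad\kappa_k\coloneqq z_k^*Kz_k,\qquad
B_k\coloneqq\omega^2+\sum_{j<k}\frac{\delta_j\kappa_j}{G_j}.
\]
The sequence $B_k$ is nondecreasing.

\begin{lemma}[Overlap]\label{lem:overlap}
Under the hypotheses of Lemma~\ref{lem:sums},
\begin{gather}
\max\{|u^*q_k|,|u^*p_{k+1}|\}\le\sqrt{(1+\eta)f_k\kappa_k}+C\eta\rho_k\qquad(k\le t),\label{eq:velocity}\\
|a_{t+1}|^2\ge B_{t+1}-C\eta H_t .\label{eq:overlap}
\end{gather}
\end{lemma}

\begin{proof}
We have $ar-(u^*r)y=aKy-f(aEy-(u^*Ey)y)$. Lemma~\ref{lem:step} and \eqref{eq:w} therefore give
\[
w=\chi w_--\theta\mu aKy+\order(\eta f\mu).
\]
Comparing the recurrences for $w_k$, $z_k$, and $\rho_k$, we find $\norm{Kz_k+w_k}\le C\eta\rho_k$. Consequently,
\begin{equation}\label{eq:yKz}
y_k^*Kz_k=u^*q_k+\order(\eta\rho_k),\qquad y_{k+1}^*Kz_k=u^*p_{k+1}+\order(\eta\rho_k).
\end{equation}
Cauchy--Schwarz gives $|y_j^*Kz_k|^2\le(1+\eta)f_j\kappa_k$, and \eqref{eq:velocity} follows.

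The triangle inequality gives $\sqrt\kappa\le|\chi|\sqrt{\kappa_-}+2\mu\sqrt f$. Since $f_k$ decreases, $\sqrt{f_k\kappa_k}\le2\rho_k$, and so $|u^*p_{k+1}|\le3\rho_k$. Define $\widehat D_0\coloneqq0$ and
\[
D_k\coloneqq\frac{f_k\kappa_k-|u^*q_k|^2}{G_k},\qquad
\widehat D_{k+1}\coloneqq\frac{f_{k+1}\kappa_k-|u^*p_{k+1}|^2}{G_k}.
\]
The Cauchy--Schwarz bound with $j=k+1$ shows that $\widehat D_{k+1}\ge-C\eta\phi_k$. Computing $\norm{w_k}^2$ from both expressions in \eqref{eq:w} yields the exact identity
\begin{equation}\label{eq:drift}
|a_{k+1}|^2-\widehat D_{k+1}=|a_k|^2-D_k+\delta_k\kappa_k/G_k .
\end{equation}

It remains to compare $D_k$ with $\widehat D_k$. Put $\xi\coloneqq\chi u^*p$ and $\psi\coloneqq\theta\mu fa$, so that $|\xi|\le3\rho$ and $|\psi|\le2f\mu\le2\rho$. By Lemma~\ref{lem:step} and \eqref{eq:yKz},
\[
u^*q=\xi+\psi+\order(\eta f\mu),\qquad
f\kappa=|\chi|^2f\kappa_-+2\Re(\bar\psi\xi)+|\psi|^2+\order(\eta f\mu\rho).
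\]
The terms involving $\psi$ cancel in $f\kappa-|u^*q|^2$. Hence
\[
D_k=(1-\lambda)\widehat D_k+\order(\eta f\mu\rho/G)\le\widehat D_k+C\eta(\lambda\phi_-+f^2\mu).
\]
Here we used $\widehat D_k\ge-C\eta\phi_-$, the identity $f\mu\rho/G=\sqrt{f^2\mu\lambda\phi}$, and \eqref{eq:phi}. Insert this bound in \eqref{eq:drift} and sum over $k\le t$. Then \eqref{eq:sum2} and $\widehat D_{t+1}\ge-C\eta\phi_t$ give \eqref{eq:overlap}.
\end{proof}

\subsection{Closing the induction}\label{sec:induction}

When $a_k\ne0$, let $\zeta_k\coloneqq u/\bar a_k-y_k$. Then $\zeta_k\perp y_k$ and $\norm{\zeta_k}^2=|a_k|^{-2}-1$. Also, $\zeta_k^*x=u^*x/a_k$ for every $x\perp y_k$. Put $\pi_k\coloneqq\zeta_k^*q_k$ and $\hat\pi_k\coloneqq\zeta_k^*p_k$. For a good step, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:kick}
\zeta^*h=f\mu\,\frac{(y+\zeta)^*Ny}{(y+\delta q)^*Ny}=f\mu\bigl(1+\order(\eta\norm\zeta+\eta\delta\norm q)\bigr)=f\mu(1+\order(\epsilon)).
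\end{equation}
By \eqref{eq:rotation}, $a_+=ca(1+\delta\pi)$ and $u^*p_+=ca(\pi-\delta G)$. If $a_+\ne0$, then
\begin{equation}\label{eq:pi}
\hat\pi_+=\pi-\delta G-\delta\pi\hat\pi_+ .
\end{equation}

\begin{proposition}[Uniform bounds]\label{prop:bounded}
Every step $t$ is good and satisfies
\[
|a_t|^2\ge0.99B_t,\qquad H_t+\Gamma_t\le\tfrac12\Lambda B_t\le\Lambda .
\]
\end{proposition}

\begin{proof}
Assume the first inequality for indices up to $t$, and the remaining assertions for indices below $t$. This holds for $t=0$. Then step $t$ is good and $B_t\le1.02$. By \eqref{eq:apriori}, $H_t\le0.51\Lambda+9/\omega^2\le\Lambda$, so Lemmas~\ref{lem:sums} and~\ref{lem:overlap} apply.

We bound $H_t$ by a telescoping argument modeled on the error identities of \cite{HS52}. Let $\Phi_k(x)\coloneqq2f_k\Re(\zeta_k^*x)-f_k^2\norm x^2$. Since $q=\beta p+h+e$ and $h\perp p$, equation \eqref{eq:kick} gives
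\[
\Phi_k(q)-\Phi_k(\beta p)=(1+\order(\epsilon))f^2\mu+\order(Rf\norm e).
\]
Sum over $k\le t$ and use \eqref{eq:sum1}:
\begin{equation}\label{eq:telescope}
(1-\order(\epsilon))H_t\le\Phi_t(q_t)+\sum_{k<t}T_k,\qquad T_k\coloneqq\Phi_k(q_k)-\Phi_{k+1}(\beta_{k+1}p_{k+1}).
\end{equation}

Fix $k<t$ and put $\tilde f\coloneqq\beta_+f_+$, so that $f-\tilde f=\delta+\tau_+\tilde f$. Substituting \eqref{eq:pi} gives
\[
T_k=2(\delta+\tau_+\tilde f)\Re\pi+2\tilde f\delta\Re(\pi\hat\pi_+)-\bigl((f-\tilde f)^2+2\tau_+\tilde f^2\bigr)G .
\]
Since $\tau_+\le f\delta G$, we have $2\tau_+(\tilde f|\pi|-\tilde f^2G)\le\tau_+|\pi|^2/(2G)\le f\delta|\pi|^2/2$. Therefore
\[
T_k\le2\delta M+\tfrac52f\delta M^2,\qquad M\coloneqq\max\{|\pi|,|\hat\pi_+|\}.
\]
Let $g_k\coloneqq(B_{k+1}-B_k)/B_k$. Both $|a_k|^2$ and $|a_{k+1}|^2$ are at least $0.99B_k$. Thus \eqref{eq:velocity} gives $M\le1.01\sqrt{fGg_k/\delta}+C\eta\rho/\omega$. Using $f\delta\rho^2=s\phi\le3\Lambda s$, we obtain
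\[
T_k\le2.02\sqrt{s_kg_k}+2.6\,\Gamma_kg_k+C\epsilon(\delta_k\rho_k+s_k).
\]

We now use $2.02\sqrt{s_kg_k}\le s_k/20+21g_k$ and $\sum_{k<t}g_k\le1.02/\omega^2$. We also use
\[
\Phi_t(q_t)\le10\norm{\zeta_t}^2-0.9\,\Gamma_t\le11/\omega^2-0.9\,\Gamma_t .
\]
With Lemma~\ref{lem:sums}, these bounds turn \eqref{eq:telescope} into
\[
0.9\,(H_t+\Gamma_t)\le33/\omega^2+2.6\sum_{k<t}\Gamma_kg_k .
\]
Write $Y_k\coloneqq H_k+\Gamma_k$. By \eqref{eq:sum1}, $\Gamma_k\le(1/2+\order(\epsilon))Y_k$. Hence $Y_t\le37/\omega^2+\frac32\sum_{k<t}Y_kg_k$, and the same inequality holds for all earlier indices. The discrete Gr\"onwall inequality yields
\[
Y_t\le\frac{37}{\omega^2}\prod_{k<t}\bigl(1+\tfrac32g_k\bigr)\le\frac{37}{\omega^2}\prod_{k<t}(1+g_k)^{3/2}=\frac{37B_t^{3/2}}{\omega^5}\le\tfrac12\Lambda B_t .
\]
Finally, \eqref{eq:overlap} gives $|a_{t+1}|^2\ge B_{t+1}-C\epsilon B_t\ge0.99B_{t+1}$, which completes the induction.
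\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{The gap-free bound.}
By \eqref{eq:apriori} and Proposition~\ref{prop:bounded}, $\sum_{j<k}f_j^2/\delta_j\le2H_{k-1}\le2\Lambda$. Cauchy--Schwarz now gives
\[
k^2\le\Bigl(\sum_{j<k}\frac{f_j^2}{\delta_j}\Bigr)\Bigl(\sum_{j<k}\frac{\delta_j}{f_j^2}\Bigr)\le2\Lambda\Bigl(\frac1{f_k}-\frac1{f_0}\Bigr)\le\frac{2\Lambda}{\err_k}.
\]
This is \eqref{eq:sublinear}.

\paragraph{A sharper bound on the search directions.}
The bound \eqref{eq:linear} is trivial for $\gamma=0$, so assume $\gamma>0$. Put $F\coloneqq\gamma/100$ and $Z\coloneqq\Lambda/F\ge10^4/\gamma$. We claim that
\begin{equation}\label{eq:Z}
f_kG_k\le10Z\quad\text{for every step }k.
\end{equation}
If $f_k\ge F$, then $f_kG_k=\Gamma_k/f_k\le Z$. Let $j$ be the first step with $f_j<F$, if there is one.

The second-smallest eigenvalue of the pencil $(K,N)$ is $\gamma$. Therefore
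\[
(1+\eta)f_k\ge y_k^*Ky_k\ge\gamma(1-\eta)(1-|a_k|^2).
\]
For $k\ge j$, this gives $\norm{\zeta_k}^2\le2f_k/\gamma$. By \eqref{eq:kick}, $f_k\mu_k\le4\norm{\zeta_k}^2/f_k\le Z$. Thus \eqref{eq:apriori} gives $f_kG_k\le2f_{k-1}G_{k-1}+2Z$, and in particular $f_jG_j\le4Z$.

Let $t>j$ and assume \eqref{eq:Z} for indices below $t$. For $j\le k\le t$, we then have $f_kG_k\le22Z$ and $|\pi_k|\le\sqrt{44Z/\gamma}\le Z/10$. Define $\ell_k\coloneqq\frac1{100}\sqrt{f_k/F}$ and
\[
J_k\coloneqq(1-\ell_k)f_kG_k-\Re\pi_k,\qquad\widehat J_k\coloneqq(1-\ell_k)f_kG_{k-1}-\Re\hat\pi_k .
\]
Note that $J_j\le4.1Z$. For $j\le k<t$, equation \eqref{eq:pi} gives
\[
\widehat J_{k+1}-J_k=(\ell f-\ell_+f_+)G+\delta\Re(\pi\hat\pi_+)\le\bigl(\tfrac32\ell+2f/\gamma\bigr)\delta G .
\]
Since $\sum_{k\ge j}\delta_k/\sqrt{f_k}\le2\sqrt F$, these upper bounds sum to at most $22Z(0.03+0.02)=1.1Z$.

For $j<k\le t$, the relative error in \eqref{eq:kick} is $\order(\eta\sqrt{fZ})=\order(\epsilon\sqrt{f/F})$. Hence $\Re(\zeta^*h)\ge(1-\ell)f\mu$. Expanding $q=\beta p+h+e$ and using $\beta^2\le\beta$ and \eqref{eq:e}, we find
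\[
J_k\le\beta\widehat J_k+C\sqrt{fZ}\,\norm e\le\max\{\widehat J_k,0\}+C\eta Z(\delta_-\norm{q_-}+\delta\norm q).
\]
Moreover, $\sum_{k=j}^t\delta_k\norm{q_k}\le2\sqrt{22ZF}=\order(R)$. It follows that $J_t\le(5.2+\order(\epsilon))Z\le6Z$. Thus $f_tG_t\le6.1Z/0.99\le10Z$, which proves \eqref{eq:Z}.

\paragraph{The geometric bound.}
Suppose that $i\le t$ and $f_i\le2f_t$. For $i\le k\le t$ we have $G_k\le10Z/f_t$ and $\norm{q_k}\le R/f_t$. Also $\sum_{k=i}^t\delta_k\le2f_t$, so $\sum_{k=i}^t\delta_k\norm{q_k}\le2R$. We have $\mu_i\le G_i$ and, for $k>i$,
\[
\mu_k=\norm{q_k-e_k}^2-\beta_k^2G_{k-1}\le G_k-G_{k-1}+2\tau_kG_{k-1}+3\norm{e_k}\norm{q_k}.
\]
By \eqref{eq:sum1}, $\sum_{k\le t}\tau_k\le2\Lambda$. Together with \eqref{eq:e}, this gives $\sum_{k=i}^t\mu_k\le C\Lambda Z/f_t$. Since $1/\delta_k\le2\mu_k$,
\[
(t-i+1)^2\le\Bigl(\sum_{k=i}^t\delta_k\Bigr)\Bigl(\sum_{k=i}^t2\mu_k\Bigr)\le C\Lambda^2/\gamma .
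\]
Thus every run of $\lceil C\Lambda/\sqrt\gamma\rceil$ steps at least halves $f_k$. It therefore at least halves $\err_k=f_k/(1-f_k)$, which proves \eqref{eq:linear}. The angle bound follows from $\norm{Av_k}^2\ge\sigma_n^2+(\sigma_{n-1}^2-\sigma_n^2)\sin^2\measuredangle(v_k,\vmin)$. \qed

\section{Choice of embedding}\label{sec:sketch}

We now verify \eqref{eq:new} for random embeddings. The auxiliary symbols of Section~\ref{sec:theory}, except $u$, $y_0$, $f_0$, $K$, and $N$, are free to be reused.

\subsection{Background: Results for sketching}

The first fact follows from the Hanson--Wright inequality \cite[Thm.~6.2.1]{Ver18} and a union bound over a $1/4$-net of the unit sphere of $\mathbb F^b$. In the complex case, one separates real and imaginary parts.

\begin{fact}[Gaussian quadratic forms]\label{fact:gauss}
Let $\Omega\in\mathbb F^{d\times b}$ have independent centered Gaussian entries of variance $1/d$, and let $Y$ be a fixed Hermitian matrix. Then
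\[
\mathbb E\norm{\Omega^*Y\Omega-d^{-1}\tr(Y)I}\le C\bigl(\sqrt b\,\norm Y_{\rm F}+b\norm Y\bigr)/d .
\]
\end{fact}

Taking $Y=I$ and $b=n$ shows that a Gaussian embedding with $d\ge Cn/\eta^2$ has distortion at most $\eta$ with probability at least $0.999$. The second fact is due to Cohen \cite{Coh16}.

\begin{fact}[SparseStack]\label{fact:sparse}
Split each column of $S$ into $s$ equal blocks, and independently place one entry $\pm s^{-1/2}$ in each block, with uniform sign and position. For suitable $d=\order(\eta^{-2}n\log n)$ and $s=\order(\eta^{-1}\log n)$, this matrix is a subspace embedding with distortion $\eta$ for any fixed real $A$, with probability at least $0.999$.
\end{fact}

\subsection{Overlap of the sketch-and-solve vector}

\begin{lemma}[Initial overlap]\label{lem:initial}
Let $S$ be Gaussian with $d\ge Cn/\gamma_b^2$. With probability at least $0.995$, the sketch-and-solve vector satisfies $|v_0^*\vmin|\ge1/(C\sqrt b)$.
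\end{lemma}

\begin{proof}
Rescale so that $\sigma_n=1$, and work in the basis of right singular vectors. Then $\vmin=\mathbf e_n$ and $SA=\Omega\Sigma$, where $\Omega$ is a $d\times n$ Gaussian matrix and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $\lambda$ be the smallest eigenvalue of $\Sigma\Omega^*\Omega\Sigma$, and set $Q\coloneqq\Sigma\Omega^*\Omega\Sigma-\lambda I$. Thus $Q\succeq0$ and $Qv_0=0$.

The event $\mathcal G\coloneqq\{\norm{\Omega^*\Omega-I}\le\gamma_b/4\}$ has probability at least $0.999$. On this event, $\lambda$ lies in $\mathcal I\coloneqq[1-\gamma_b/4,1+\gamma_b/4]$.

\emph{A test vector.} Split off the last $b$ coordinates, writing $\Omega=[\Omega_1\ \Omega_2]$ and $\Sigma=\Sigma_1\oplus\Sigma_2$. Condition on $\Omega_1$, and suppose that $\norm{\Omega_1^*\Omega_1-I}\le\gamma_b/4$. For $z\in\mathcal I$, define
\[
X(z)\coloneqq\Omega_1^*\Omega_1-z\Sigma_1^{-2}\succeq\tfrac12\gamma_bI,\qquad Y(z)\coloneqq I-\Omega_1X(z)^{-1}\Omega_1^*,
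\]
with $Y(z)=I$ if $b=n$. Put $\Delta(z)\coloneqq\Omega_2^*Y(z)\Omega_2-d^{-1}\tr(Y(z))I$.

Both $Y(z)$ and $\gamma_bY'(z)$ have spectral norm $\order(1/\gamma_b)$ and Frobenius norm $\order(\sqrt d+\sqrt n/\gamma_b)=\order(\sqrt d)$. By Fact~\ref{fact:gauss},
\[
\mathbb E\sup_{z\in\mathcal I}\norm{\Delta(z)}\le\mathbb E\norm{\Delta(1)}+\int_{\mathcal I}\mathbb E\norm{\Delta'(z)}\,dz\le C\sqrt{b/d}.
\]
After removing from $\mathcal G$ an event of probability at most $0.001$, we thus have $\norm{\Delta(\lambda)}\le C\sqrt{b/d}$.

The Schur complement of $\Sigma^{-1}Q\Sigma^{-1}$ on the last $b$ coordinates is
\[
\bigl(d^{-1}\tr(Y(\lambda))I-\lambda\Sigma_2^{-2}\bigr)+\Delta(\lambda).
\]
It is positive semidefinite and singular. The first summand is diagonal, and its last entry is its smallest, so that entry is at most $\norm{\Delta(\lambda)}$. The last diagonal entry of the Schur complement is therefore at most $2\norm{\Delta(\lambda)}$. This entry equals $x^*Qx$ for
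\[
x\coloneqq\begin{bmatrix}-\Sigma_1^{-1}X(\lambda)^{-1}\Omega_1^*\Omega\mathbf e_n\\ \mathbf e_b\end{bmatrix}.
\]
Since $\norm{\Omega_1^*\Omega\mathbf e_n}\le\gamma_b/4$, we have found a vector with
\[
x_n=1,\qquad\norm x\le2,\qquad\mathcal E\coloneqq x^*Qx\le C\sqrt{b/d}.
\]

\emph{Leaving out the last column.} Let $w$ minimize $w^*Qw$ among unit vectors with $w_n=0$, and call the minimum $\ell$. We can choose $w$ as a function of the first $n-1$ columns of $\Omega$. Then
\[
Qw=\ell w+\xi\mathbf e_n,\qquad\xi\coloneqq(\Omega\mathbf e_n)^*\Omega\Sigma w .
\]
Given those columns, $\xi$ is a centered Gaussian of variance $\norm{\Omega\Sigma w}^2/d$. On $\mathcal G$, this variance is at least $3/(4d)$. After removing another event of probability at most $0.001$, we have $|\xi|\ge1/(C\sqrt d)$.

\emph{Conclusion.} Let $a$ be the last entry of $v_0$. We may assume $|a|\le1/4$. The vector $v_0-ax$ has last entry zero and norm at least $1/2$. Since $Qv_0=0$, this gives $\ell\le4|a|^2\mathcal E$. From $x^*Qw=\ell x^*w+\xi$ and Cauchy--Schwarz,
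\[
|\xi|\le2\ell+\sqrt{\ell\mathcal E}\le4|a|\mathcal E .
\]
The bounds on $\xi$ and $\mathcal E$ yield $|a|\ge1/(C\sqrt b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Since $v_0$ is a right singular vector of $SA$,
\[
\omega=\frac{\norm{SAv_0}}{\norm{SA\vmin}}\,|v_0^*\vmin|\ge\sqrt{\frac{1-\eta}{1+\eta}}\,|v_0^*\vmin| .
\]
With probability at least $0.99$, Lemma~\ref{lem:initial} applies and the distortion is $\order(\sqrt{n/d})$. Then $1/\omega=\order(\sqrt b)$, and \eqref{eq:new} holds once $d/(nb^5)$ exceeds a large absolute constant. Moreover, $\norm{SAv_0}\le\norm{SA\vmin}$ gives $\err_0\le2\eta/(1-\eta)\le1$. Theorem~\ref{thm:main} now yields \eqref{eq:count}. The last assertion is the case $b=n$. \qed

\subsection{Proof of Corollary~\ref{cor:runtime}}

Condition on the event in Fact~\ref{fact:sparse}. The singular values of $SA$ satisfy $\tilde\sigma_i^2\ge(1-\eta)\sigma_i^2$. The entries of $u=P^{-1}\vmin/\norm{SA\vmin}$ obey
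\[
\frac1{(1+\eta)\sigma_n^2}\le\frac1{\norm{SA\vmin}^2}=\sum_i\frac{|u_i|^2}{\tilde\sigma_i^2}\le\frac{1-\gamma_b\sum_{i\le n-b}|u_i|^2}{(1-\eta)\sigma_n^2}.
\]
Thus, for any subspace embedding,
\begin{equation}\label{eq:mass}
\sum_{i>n-b}|u_i|^2\ge1-\frac{2\eta}{(1+\eta)\gamma_b}.
\end{equation}
For our choice of $\eta$, the Gaussian variable $u^*g$ therefore has variance at least $1/2$, while $\mathbb E\norm g^2=b$. With probability at least $0.995$, the overlap $\omega=|u^*g|/\norm g$ satisfies $1/\omega=\order(\sqrt b)$, and \eqref{eq:new} holds.

To bound the initial error, apply Cauchy--Schwarz to the form $N-K\succeq0$, using $(N-K)u=Nu$. This gives $1-f_0\ge(\omega-\eta)^2/(1+\eta)^2$, so $\err_0=\order(b)$. Theorem~\ref{thm:main} yields \eqref{eq:count}. Forming $SA$ costs $\order(s\nnz(A))$ operations, and its SVD costs $\order(dn^2)$. After zero rows of $A$ are discarded, each iteration costs $\order(\nnz(A)+n^2)$. \qed

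\section{Conclusion}

The sketch in RLOBPCG does not have to separate the two smallest singular values. If its distortion is small compared with a power of the initial overlap, the overlap persists, and the method converges at an accelerated rate without restarts. The embedding dimension is then determined by the size and isolation of the bottom cluster.

Three questions remain. The first is the best exponent in \eqref{eq:new}. The second is whether a Gaussian embedding of constant distortion suffices for clusters of any size. The third is whether the guarantees extend to the block method and to floating-point arithmetic.

\end{document}
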